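# The Price of Avoiding Negative Transfer in Multiple Source Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding a source domain can increase the error on the target domain. We ask whether any algorithm can rule this out. We study binary classification with $k$ labeled sources and an unlabeled target, where one hypothesis from a class of finite VC dimension labels every domain. A learner is *monotone* if enlarging its set of sources never increases its expected target error. We construct a randomized monotone learner that meets the $\mathcal H\Delta\mathcal H$-divergence bound up to a factor $O(\log k/\log\log k)$. We prove that this factor is optimal in the worst case over classes, even with unlimited data. Thus the classical bound cannot in general be met, up to any constant, without negative transfer. We also determine, up to a logarithm, the worst-case amount of negative transfer forced on learners that stay within a given factor of the bound. Unlabeled target data is essential: without it, no monotone learner beats random guessing on halfplanes in the worst case.

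## 1 Introduction

Labeled data often comes from several domains, none of which is the domain of interest. One would like to use all of it, but more sources sometimes give a worse model. This is known as *negative transfer*. When the target is unlabeled, there is no validation set on which to detect it. Zhao et al. (2017) bounded the target error by the worst source error and the worst source–target divergence. From the bound they predicted that additional sources need not help, and they observed this in digit classification and vehicle counting. An upper bound, however, cannot tell us whether the fault lies with the algorithm or with the problem. Can a learner adapt well and also guarantee that more sources never hurt?

In this paper, we answer the question in the setting most favorable to the learner, where a single hypothesis labels all domains without noise. Every source is then truthful, and an additional source can only shrink the set of consistent hypotheses. Nevertheless, we exhibit classes on which every learner satisfying the bound of Zhao et al. suffers negative transfer. To avoid it for all classes of finite VC dimension, the bound must be multiplied by
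$$\Theta\left(\frac{\log k}{\log\log k}\right),$$
where $k$ is the number of available sources. This factor is also sufficient. The lower bound holds for all learners and all sample sizes. Its proof uses fingerprinting: an accurate learner must be correlated with each source on average, and a labeling consistent with all the data can turn that correlation against it.

The upper bound is constructive. The learner trains one classifier per source, weights it using unlabeled target data, and predicts at random through a log-odds transformation of the weighted vote. It is exactly monotone at every finite sample size. A second learner, based on a minimax problem, competes with the best mixture of the sources. For any number of sources, it trades a factor $C$ in the bound for negative transfer of at most $1/C$ times the bound. In the worst case this tradeoff is optimal up to a factor $O(\log C)$.

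## 2 Preliminary

We first fix notation and recall the bound that serves as our benchmark.

**Notations.** Let $\mathcal H$ be a class of functions $\mathcal X\to\{\pm1\}$ of VC dimension $1\le d<\infty$, satisfying the usual measurability conditions. An *instance* consists of source distributions $\mathcal D_1,\dots,\mathcal D_k$, a target distribution $\mathcal D_T$, and a hypothesis $h^*\in\mathcal H$ that labels all of them. Write $\varepsilon_{\mathcal D}(h,h')=\Pr_{x\sim\mathcal D}(h(x)\ne h'(x))$. The risks of $h$ on source $i$ and on the target are $\varepsilon_i(h)$ and $\varepsilon_T(h)$. Following Ben-David et al. (2010), let
$$\Delta(\mathcal D)=\tfrac12d_{\mathcal H\Delta\mathcal H}(\mathcal D,\mathcal D_T)=\sup_{h,h'\in\mathcal H}|\varepsilon_{\mathcal D}(h,h')-\varepsilon_{\mathcal D_T}(h,h')|,\qquad \Delta_i=\Delta(\mathcal D_i).$$

A *learner* receives a nonempty set $I\subseteq[k]$, a labeled i.i.d. sample of size $m$ from each source in $I$, and $n$ unlabeled i.i.d. target points. It then labels a fresh target point. It may be randomized, need not predict with a member of $\mathcal H$, and may depend on $\mathcal H,k,m,n$. Its probability of error is $R(I)$.

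**Definition 2.1.** The *negative transfer* of a learner is the supremum of $R(J)-R(I)$ over all instances and all $\emptyset\ne I\subseteq J\subseteq[k]$. The learner is *monotone* if this supremum is zero.

The user of a monotone learner never needs to select sources, because no subset of them would have given a better result.

**Theorem 2.1** (Zhao et al., 2017). Let $\lambda=\min_{h\in\mathcal H}(\varepsilon_T(h)+\max_i\varepsilon_i(h))$. Every $h\in\mathcal H$ satisfies
$$\varepsilon_T(h)\le\max_i\varepsilon_i(h)+\max_i\Delta_i+\lambda.$$

Our instances have $\lambda=0$, so any consistent hypothesis achieves $R(I)\le\max_{i\in I}\Delta_i$ up to sampling error. In fact it achieves $R(I)\le\omega_I$, where
$$\omega_I=\min_{w}\left\{\Delta\Big(\sum_{i\in I}w_i\mathcal D_i\Big)+K_0\|w\|_2\sqrt{\frac dm}\right\}+(K_0+1)\sqrt{\frac dn}.$$
Here $w$ ranges over probability vectors on $I$, and $K_0$ is the absolute constant of Lemma B.1. We abbreviate $\omega_i=\omega_{\{i\}}$, so that
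$$\omega_i=\Delta_i+O\big(\sqrt{d/m}+\sqrt{d/n}\big),\qquad \omega_I\le\min_{i\in I}\omega_i.$$

## 3 Tight Bounds for Adaptation without Negative Transfer

In this section we define the price of monotonicity and determine its order. We then relax monotonicity, examine the roles of target data and label noise, and compare with existing bounds. Proofs are in the appendix.

Write $\varphi(k)=\ln k/\ln\ln k$. The $o(1)$ terms in the statements tend to zero as $k\to\infty$ and depend on nothing else.

**Definition 3.1.** The *price* $\kappa(k)$ is the infimum of the numbers $C$ with the following property. For every class of finite VC dimension and every $\eta>0$, there are $m,n$ and a monotone learner such that
$$R(I)\le C\max_{i\in I}\Delta_i+\eta$$
for all instances and all nonempty $I\subseteq[k]$.

Without monotonicity, Theorem 2.1 allows $C=1$. We first show that monotone adaptation is possible.

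**Theorem 3.1.** For every $\mathcal H$ and all $k\ge3$, $m\ge1$, $n\ge2$, each of the following bounds is achieved, on all instances and for all $I$, by some monotone learner:

(a) $R(I)\le(e+o(1))\,\varphi(k)\min_{i\in I}\omega_i$;

(b) $R(I)\le O(\sqrt k)\,\omega_I$;

(c) $R(I)\le O(d\log n)\,\omega_I$.

**Remark.** Part (a) competes with the best source, and parts (b) and (c) with the best mixture. All three learners remain monotone after conditioning on the labeled samples. The learner in (c) does not depend on $k$. Its error, averaged over the target sample, never increases when a correctly labeled example is added, however that example was chosen.

Next we show that the factor in (a) cannot be avoided.

**Theorem 3.2.** The following hold for all sample sizes $m,n$.

(a) Fix $\gamma<1/2$. For all large $k$, there are a finite class of VC dimension $O_\gamma(\log^2k)$ and a number $\Delta=\Theta(1/\log k)$ with this property. Every learner with negative transfer at most $k^{-2}$ has
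$$R(I)\ge\gamma\,\varphi(k)\,\Delta$$
for some $I$, on some instance with $\max_i\Delta_i\le\Delta$.

(b) For every $\Delta\in(0,1/2)$, there are $k$ and a finite class such that every monotone learner has $R(I)\ge1/2-\Delta$ for some $I$, on some instance with $\max_i\Delta_i\le\Delta$.

Combining Theorems 3.1(a) and 3.2(a) gives the main result.

**Theorem 3.3.**
$$\Big(\frac12-o(1)\Big)\frac{\ln k}{\ln\ln k}\ \le\ \kappa(k)\ \le\ (e+o(1))\frac{\ln k}{\ln\ln k}.$$

**Remark.** Negative transfer is usually attributed to a source that is distant or wrongly labeled. In Theorem 3.2, every source is close to the target and perfectly labeled. The difficulty is that the learner cannot know which of two similar predictors is better. A monotone learner must therefore give up accuracy when it has few sources, so that it can offset whatever harm later sources do. Theorem 3.3 determines how much it must give up.

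One may prefer to keep the error within a constant factor of the bound and tolerate some negative transfer.

**Theorem 3.4.** Let $C\ge3$.

(a) For every $\mathcal H$ and all $k,m,n\ge1$, there is a learner such that, on all instances and for all $\emptyset\neq I\subseteq J$,
$$R(I)\le C\omega_I,\qquad R(J)\le R(I)+\omega_J/C.$$

(b) Let $\Delta=1/(8C)$. There are $k=\exp(O(C^2\log C))$ and a finite class with the following property, for all $m,n$. If a learner has $R(I)\le2C\Delta$ for all $I$ on all instances with $\max_i\Delta_i\le\Delta$, then on one of these instances
$$R(J)\ge R(I)+\frac{K_1\Delta}{C\ln C}\quad\text{for some }I\subset J.$$
Here $K_1>0$ is an absolute constant.

**Remark.** For fixed $C$, the unavoidable negative transfer is thus a constant fraction of the divergence, and it persists with unlimited data.

Consistent hypotheses meet the classical bound without seeing the target. Monotone learners cannot do the same.

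**Theorem 3.5.** Let $\mathcal H$ be the halfplanes in $\mathbb R^2$, and let $k=2$ and $n=0$. For every $m$ and every monotone learner, the supremum of $R(\{1\})$ over instances with $\mathcal D_1=\mathcal D_2=\mathcal D_T$ is at least $1/2$.

Finally, our arguments extend to domains with different labelings when a bound on the joint error is known.

**Corollary 3.1.** Allow the domains to be any distributions on $\mathcal X\times\{\pm1\}$ with $\min_h(\varepsilon_i(h)+\varepsilon_T(h))\le\bar\lambda$ for all $i$, where $\bar\lambda$ is known.

(a) For every $\eta>0$, some learner has negative transfer at most $\zeta=k(e^{-2m\eta^2}+e^{-2n\eta^2})$ and satisfies
$$R(I)\le(e+o(1))\,\varphi(k)\Big(\min_{i\in I}\omega_i+2\bar\lambda+2\eta\Big)+\zeta.$$

(b) Fix $\gamma<1$. For all large $k$ there is $\bar\lambda=\Theta(1/\log k)$ such that, for linear classifiers in dimension $O_\gamma(\log^2k)$, every learner with negative transfer at most $k^{-2}$ has $R(I)\ge\gamma\varphi(k)\bar\lambda$ for some $I$. This occurs on an instance in which all the marginals coincide.

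**Comparison with Existing Bounds.** The multisource bounds of Crammer et al. (2008), Mansour et al. (2008), Ben-David et al. (2010) and Zhao et al. (2017) control the error for a given set of sources. Some of them improve as sources are added, but this says nothing about the sign of $R(J)-R(I)$.

The closest impossibility results are those of Hanneke and Kpotufe (2022) and Hanneke and Xu (2026). They show that a learner without distributional information cannot always attain the minimax multitask rate. Their constructions use label noise, and in their model pooling is nearly rate optimal when there is none. Theorem 3.2 concerns a different obstruction, which is present without noise and when the learner knows the target marginal and the distributions of all the sources it receives.

## 4 Monotone Adaptation with Unlabeled Target Data

In this section we describe the learners. Let $U$ list the $n$ unlabeled points and the test point, and put $N=n+1$. On $\mathbb R^N$ we use the inner product $\langle u,v\rangle=\frac1N\sum_xu_xv_x$ and its norm. A vector $f\in[-1,1]^N$ represents random labels with means $f_x$. Its error against $y\in\{\pm1\}^N$ is
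$$\operatorname{err}(f,y)=\frac{1-\langle f,y\rangle}2.$$
Let $V_I\subseteq\{\pm1\}^N$ consist of the restrictions to $U$ of the hypotheses consistent with all samples in $I$. It contains the true labeling of $U$.

For each source, choose a consistent hypothesis from its sample alone, and let $c_i$ be its restriction to $U$. The number
$$r_i=\frac1N+\max_{v\in V_{\{i\}}}\operatorname{err}(c_i,v)\tag{1}$$
is a certified upper bound on the error of $c_i$ on $U$. Computing it requires no target labels.

Suppose that all $r_i$ equal $r$. In a plain average of the $c_i$, the $j$-th source can raise the error by $r/j$. These increments sum to about $r\ln k$, and they can be offset by label noise that is gradually withdrawn as sources arrive. To save a further factor $\ln\ln k$, we pass the vote through a log-odds function. We also rescale the prediction, so that its error behaves like a logarithmic loss divided by $\ln\ln k$.

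Take $k$ larger than a suitable absolute constant; for smaller $k$, use the rule for that constant. Set
$$\beta=\ln k,\qquad \Lambda=\frac12\ln\frac{\beta}{\ln^2\beta},\qquad \xi=\frac1{\sqrt{\ln\beta}},$$
$$\psi(u)=\frac{\operatorname{artanh}(u\tanh\Lambda)}{\Lambda},\qquad b(u)=\int_u^1v\,\psi'(v)\,dv\qquad(|u|\le1).$$

**Algorithm 1: Adaptation with controlled negative transfer**

*Voting version*, given pairs $(c_i,r_i)_{i\in I}$:

1. Compute the soft minimum $\rho=(\sum_{i\in I}r_i^{-\beta})^{-1/\beta}$ and the vote $\mu=\sum_{i\in I}(\rho/r_i)^\beta c_i$.
2. Compute $B=\frac1N\sum_xb(\mu_x)$ and the noise level $\tau=(1+\xi)\,e\rho\,(\beta+1-|I|/k)/\Lambda$.
3. Set $f_I=\dfrac{(1-\tau)_+}{1-B}\,\psi(\mu)$, with $\psi$ applied coordinatewise, and clip it to $[-1,1]^N$.

*Minimax version*, given a parameter $L_I\ge2$:

1. Compute the point $\mu_I$ of least norm in the convex hull of $V_I$. It solves $\min_\mu\max_{v\in V_I}\|\mu-v\|^2$.
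2. Set $g_I=1-\|\mu_I\|^2$ and $f_I=(1-L_Ig_I)_+\,\mu_I$.

In either version, output a random label whose mean is the coordinate of $f_I$ at the test point.

The voting version has a deterministic guarantee that does not involve $\mathcal H$. It therefore applies to any classifiers with certified error bounds.

**Lemma 4.1.** Let $|J|\le k$, and let $y\in\{\pm1\}^N$ satisfy $\operatorname{err}(c_i,y)\le r_i$ for all $i\in J$, where $c_i\in\{\pm1\}^N$ and $r_i>0$. For every nonempty $I\subseteq J$, the voting version satisfies
$$\operatorname{err}(f_J,y)\le\operatorname{err}(f_I,y)\le(e+o(1))\,\varphi(k)\min_{i\in I}r_i.$$

## 5 Related Work

Wang et al. (2019) define negative transfer by comparing an algorithm with the same algorithm deprived of its source. Definition 2.1 applies this comparison to all sets of sources. The cost of not knowing which sources are good is studied in terms of minimax rates by Hanneke and Kpotufe (2022), Hanneke and Xu (2026), and Chakraborty and Maity (2026). Kouw and Loog (2021) adapt discriminant analysis so that it is no worse than a fixed source classifier on the given target sample, under a likelihood loss.

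For i.i.d. data from one distribution, Pestov (2022) constructed a consistent learner whose expected error is monotone in the sample size. Bousquet et al. (2022) showed that every classification learner can be made monotone at a vanishing additive cost and a constant factor in sample size. We borrow their device of adding noise to pay for later mistakes. Their method validates on labeled examples from the test distribution, which we do not have, and Theorem 3.2 shows that the cost does not vanish in our setting. Larsen et al. (2026) show that adversarially inserted, correctly labeled examples can spoil the rates of known optimal learners. Theorem 3.5 uses the same geometric obstruction as clean-label attacks on linear classifiers (Blum et al., 2021).

Balsubramani and Freund (2015) combine classifiers with known error bounds on an unlabeled test set, which is the setting of Lemma 4.1. They optimize the error against the worst admissible labeling, whereas we require monotonicity for every admissible labeling. The passage from a finite test set to a fresh point is the symmetrization argument of Haussler et al. (1994).

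Our lower bounds use the fingerprinting method from differential privacy (Bun et al., 2014). The derivative identity in Appendix C.4 appears in Dwork et al. (2015). A prior that is uniform in log-odds, and padding with easy coordinates, are used by Peter et al. (2024). To these we add labelings that oppose one input at a time, and a telescoping argument that converts correlation into negative transfer.

## 6 Conclusion

When one hypothesis labels all domains, unlabeled target data makes it possible to eliminate negative transfer. The worst-case price is a factor $\Theta(\log k/\log\log k)$ in the classical bound. We have not determined the leading constant, closed the logarithmic gap in Theorem 3.4, or shown that the mixture bounds in Theorem 3.1(b,c) are tight. The noiseless lower bounds use a specially constructed class, and the price for halfspaces with $\lambda=0$ remains open.

## A Outline

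Appendix B collects standard tools. Sections C.1–C.3 prove the upper bounds. Section C.4 proves one inequality from which Section C.5 derives the lower bounds. Sections C.6 and C.7 prove Theorem 3.5 and Corollary 3.1.

## B Technical Tools

We use Hoeffding's inequality and the following Chernoff bound. If $X$ is binomial with mean at most $a$, and $0<\xi\le1$, then $\Pr(X>(1+\xi)a)\le e^{-\xi^2a/3}$.

**Lemma B.1** (Uniform convergence). There is an absolute constant $K_0$ such that, for independent samples of size $m$ from distributions $\mathcal D_i$ and any fixed probability vector $w$,
$$\mathbb E\sup_{h,h'\in\mathcal H}\Big|\sum_iw_i\big(\varepsilon_{\widehat{\mathcal D}_i}(h,h')-\varepsilon_{\mathcal D_i}(h,h')\big)\Big|\le K_0\|w\|_2\sqrt{d/m}.$$

This is the standard consequence of symmetrization and Dudley's entropy integral. One applies the covering bound of Haussler (1995) to the measure giving mass $w_i^2/(m\|w\|_2^2)$ to each point of sample $i$. Disagreement sets are covered by pairs from a cover of $\mathcal H$.

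Let $\operatorname{diam}V=\max_{v,v'\in V}\operatorname{err}(v,v')$. Two hypotheses consistent with the samples in $I$ agree on those samples. Applying Lemma B.1 to the samples and to $U$ gives
$$\mathbb E\operatorname{diam}V_I+1/N\le\omega_I.\tag{2}$$

All our rules are equivariant: permuting $U$ permutes the coordinates of $f_I$. The points of $U$, together with their true labels $y$, are exchangeable. Hence
$$R(I)=\mathbb E\operatorname{err}(f_I,y).\tag{3}$$
The same identity holds conditionally on the source samples.

## C Proofs

### C.1 Proof of Lemma 4.1

*Scalar estimates.* Take $k$ large enough that $\Lambda\ge1$. The function $\psi$ is odd and increasing, with $\psi(1)=1$. Differentiation gives
$$(1-u^2)\psi'(u)\le\frac1\Lambda,\qquad \psi'(u)\le\frac{\sinh\Lambda\cosh\Lambda}{\Lambda}\le M:=\frac{\beta}{4\Lambda\ln^2\beta}.\tag{4}$$
The function $b$ is even. It satisfies $0\le b(u)\le M(1-|u|)$ and $b(u)\le b(0)<1$. Define
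$$\sigma(u)=1-\psi(u)-b(u)=\int_u^1(1-v)\psi'(v)\,dv.$$
Then $0\le\sigma(u)\le2(1-u)$. For $u\ge0$ this follows from (4), and for $u<0$ from $\sigma(u)\le\sigma(-1)=2$.

*Fractional sources.* Give source $i$ a multiplicity $t_i\in[0,1]$, with at least one multiplicity equal to $1$. Extend the rule by
$$\rho=\Big(\sum_it_ir_i^{-\beta}\Big)^{-1/\beta},\qquad q_i=t_i(\rho/r_i)^\beta,\qquad\mu=\sum_iq_ic_i,$$
and replace $|I|$ by $\sum_it_i$ in $\tau$. The $q_i$ sum to $1$. By Jensen's inequality,
$$\operatorname{err}(\mu,y)\le\sum_iq_ir_i\le\Big(\sum_iq_ir_i^\beta\Big)^{1/\beta}\le k^{1/\beta}\rho=e\rho.$$
Put $P=\frac1N\sum_x\sigma(\mu_xy_x)$ and $Z=P/(1-B)$. Since $|y_x-\mu_x|=1-\mu_xy_x$, we obtain
$$\frac1N\sum_x|y_x-\mu_x|\le2e\rho,\qquad P\le4e\rho,\qquad B\le2Me\rho\le\tau.\tag{5}$$
The last inequality shows that no clipping occurs. Also $\langle\psi(\mu),y\rangle=1-B-P$, and so
$$\langle f,y\rangle=(1-\tau)_+(1-Z).\tag{6}$$
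Whenever $\tau\le1$ we have $e\rho\le\Lambda/\beta$. In that case
$$Me\rho\le\frac1{4\ln^2\beta},\qquad B\le\frac1{2\ln^2\beta},\qquad Z\le8e\rho\le\frac{8\Lambda}\beta.\tag{7}$$

*Accuracy.* If $\tau\ge1$, the error is $1/2\le\tau/2$. Otherwise (6) and (7) bound it by $\tau/2+4e\rho$. For the set $I$ we have $\rho\le\min_{i\in I}r_i$. Since $2\Lambda=(1-o(1))\ln\beta$, the stated error bound follows.

*Monotonicity.* It suffices to add one source $j$. Raise $t_j$ from $0$ to $1$, and denote derivatives with respect to $t_j$ by dots. Put
$$g=(\rho/r_j)^\beta,\qquad D=e\rho\,(g+1/k).$$
Then $\dot\mu=g(c_j-\mu)$ and $\dot\rho=-g\rho/\beta$. Because $\sum_it_i\le k$,
$$-\dot\tau\ge(1+\xi)D/\Lambda.\tag{8}$$
We also have $gr_j\le D$. This is immediate if $r_j\le e\rho$. Otherwise,
$$gr_j=\rho(\rho/r_j)^{\beta-1}\le\rho e^{1-\beta}=e\rho/k.$$

Fix a coordinate $x$ and write $u=\mu_xy_x$. The derivative of $\sigma(u)$ is
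$$-g\,(1-u)\,\psi'(u)\,(c_{j,x}y_x-u).$$
It is nonpositive if $c_{j,x}=y_x$. Otherwise it equals $g(1-u^2)\psi'(u)$, which is at most $g/\Lambda$. Averaging over $x$ gives
$$\dot P\le gr_j/\Lambda\le D/\Lambda.$$
By $|b'|\le M$, the triangle inequality and (5),
$$|\dot B|\le Mg\,(2r_j+2e\rho)\le4MD.$$
Where $\tau\le1$, these estimates and (7) give
$$\dot Z=\frac{\dot P}{1-B}+\frac{P\dot B}{(1-B)^2}\le\frac{1+16\Lambda Me\rho}{(1-B)^2}\cdot\frac D\Lambda\le\Big(1+O\Big(\frac1{\ln\beta}\Big)\Big)\frac D\Lambda.$$
Together with (6) and (8), this shows that where $\tau<1$,
$$\frac{d}{dt_j}\langle f,y\rangle=-\dot\tau(1-Z)-(1-\tau)\dot Z\ge\Big(\xi-O\Big(\frac1{\ln\beta}\Big)\Big)\frac D\Lambda\ge0.$$
The implied constants are absolute, so the last inequality holds once $k$ exceeds an absolute constant.

By (8), the set where $\tau\ge1$ is an initial segment of the path, and $\langle f,y\rangle=0$ there. By continuity, $\langle f,y\rangle$ is nondecreasing along the whole path. ∎

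### C.2 Proof of Theorem 3.1(a) and (c)

For (a), use the radii (1). They are valid for the true labeling $y$, and $\mathbb Er_i\le\omega_i$ by (2). Apply Lemma 4.1 and take expectations using (3).

For (c), consider all pairs $(c,r)$ in which $c$ is the restriction of a hypothesis to $U$ and $r\in\{1/N,2/N,\dots,1\}$. By Sauer's lemma there are at most $k'=(N+1)^{d+1}$ such pairs. Run the voting version, with $k'$ in place of $k$, on those pairs that satisfy $\operatorname{err}(c,v)\le r$ for all $v\in V_I$.

Each of these pairs is valid for $y$. The list can only grow when labeled examples are added, and it contains a pair with $r\le\operatorname{diam}V_I+1/N$. Lemma 4.1, (2) and (3) give the claim, since $\ln k'=O(d\log n)$. ∎

### C.3 Proof of Theorem 3.4(a) and Theorem 3.1(b)

Use the minimax version, and write $a_I=(1-L_Ig_I)_+$. Since $\mu_I$ has least norm,
$$\langle\mu_I,v\rangle\ge\|\mu_I\|^2=1-g_I\qquad\text{for all }v\in\operatorname{conv}V_I.\tag{9}$$
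Expanding $\|\mu_I\|^2$ as an average of inner products between points of $V_I$ gives $g_I\le2\operatorname{diam}V_I$. Hence
$$\operatorname{err}(f_I,y)\le\frac{1-a_I(1-g_I)}2\le(L_I+1)\operatorname{diam}V_I.\tag{10}$$

Let $I\subsetneq J$, so that $V_J\subseteq V_I$ and $g_J\le g_I$. By (9),
$$\|\mu_I-\mu_J\|^2\le g_I-g_J,\qquad \|y-\mu_J\|^2\le g_J.$$
Moreover $\langle\mu_I-\mu_J,\mu_J\rangle\le0$, because $\|\mu_I\|\le\|\mu_J\|$. The Cauchy–Schwarz inequality now gives
$$\langle\mu_I-\mu_J,y\rangle\le\sqrt{g_J(g_I-g_J)}.$$

Suppose $L_J\le L_I$, as holds in both cases below. If $a_I=0$, then $\langle f_I,y\rangle=0\le\langle f_J,y\rangle$ and the error does not increase. Otherwise $g_J\le g_I\le1/2$, so $\langle\mu_J,y\rangle\ge1/2$ and
$$\langle f_I-f_J,y\rangle=a_I\langle\mu_I-\mu_J,y\rangle-(a_J-a_I)\langle\mu_J,y\rangle\le\sqrt{g_J(g_I-g_J)}-\frac{L_Ig_I-L_Jg_J}2.\tag{11}$$

For Theorem 3.4(a), take $L_I=L=C-1$ for all $I$. The right side of (11) is at most $g_J/(2L)$. The error therefore increases by at most $g_J/(4L)\le\operatorname{diam}V_J/C$.

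For Theorem 3.1(b), take $L=\max(2,\sqrt k)$ and $L_I=L+(k-|I|)/L\le2L$. Then
$$L_Ig_I-L_Jg_J\ge L(g_I-g_J)+g_J/L\ge2\sqrt{g_J(g_I-g_J)},$$
so the right side of (11) is nonpositive.

In both cases (2), (3) and (10) complete the proof. ∎

### C.4 A Fingerprinting Inequality for Negative Transfer

*The class.* In the lower bounds, $N$ is a free parameter unrelated to $n$. Fix $\delta>0$, and let $\mathcal X=[N]\cup(\{\pm1\}^N\times[N])$. For each $y\in\{\pm1\}^N$, define
$$h_y(x)=y_x,\qquad h_y(c,x)=\begin{cases}c_x&\text{if }\operatorname{err}(c,y)\le\delta,\\ y_x&\text{otherwise.}\end{cases}$$
These $2^N$ hypotheses form a class of VC dimension $N$. Let $\mathcal D_T$ be uniform on $[N]$, and let $\mathcal D_c$ be uniform on $\{c\}\times[N]$.

The labels that $h_y$ gives to $\{c\}\times[N]$ differ from $y$ in at most $\delta N$ places. By the triangle inequality, $\Delta(\mathcal D_c)\le2\delta$ for every $c$.

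Call an instance *hard* if its target is $\mathcal D_T$, its labeling is some $h_y$, and each source is some $\mathcal D_c$ with $\operatorname{err}(c,y)\le\delta$. In a hard instance, the source $\mathcal D_c$ is labeled by $c$.

**Lemma C.1.** Let $s$ be odd, $t>s$ and $k=\binom ts$. Let $\alpha,\theta_0\in(0,1)$, $\xi\in(0,1]$ and $\ell=\operatorname{artanh}\theta_0$. Let $p$ be the probability that the majority of $s$ independent signs of mean $\theta_0$ is $-1$. Suppose $\delta\ge(1+\xi)(\alpha+p)$, and put $\zeta=ke^{-\xi^2\alpha N/3}$.

For any learner, let $\bar R$ and $\nu$ be the maxima of $R(I)$ and of $R(J)-R(I)$ over hard instances and $\emptyset\ne I\subseteq J$. Then
$$\bar R+(t-s)\nu+t\zeta\ \ge\ \frac\alpha{2\ell}\left(1-\frac{2(\bar R+\zeta)}{1-\alpha}\right)\ln\frac{t+1}{s+1}.\tag{12}$$

*Proof.* Let $\chi=1-2(\bar R+\zeta)/(1-\alpha)$. We may assume $\chi>0$.

*Random sources.* Independently for each $x\in[N]$, declare $x$ *active* with probability $\alpha$. If $x$ is active, draw $\theta_x\in[-\theta_0,\theta_0]$ with density $1/(2\ell(1-u^2))$. Otherwise, draw $\theta_x$ uniformly from $\{\pm\theta_0\}$. Given these choices, draw independent signs $z_{i,x}$ of mean $\theta_x$, for $i\in[t]$.

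Index the sources by the $s$-element sets $G\subseteq[t]$. Source $G$ is $\mathcal D_{c_G}$, where $c_G$ is the coordinatewise majority of $(z_i)_{i\in G}$. Define candidate labelings $y^1,\dots,y^t$ and their common conditional mean $\bar y$ by
$$y^i_x=\begin{cases}-z_{i,x}&x\text{ active},\\ \operatorname{sign}\theta_x&x\text{ inactive},\end{cases}\qquad \bar y_x=\begin{cases}-\theta_x&x\text{ active},\\ \operatorname{sign}\theta_x&x\text{ inactive}.\end{cases}$$

The vector $c_G$ can differ from any $y^i$ only at an active coordinate, or at an inactive one where $c_{G,x}\ne\operatorname{sign}\theta_x$. For fixed $G$, the number of such coordinates is binomial with mean at most $(\alpha+p)N$. By the Chernoff bound and a union bound over $G$, the event
$$\mathcal E=\{\operatorname{err}(c_G,y^i)\le\delta\text{ for all }G\text{ and }i\}$$
has probability at least $1-\zeta$.

*The learner's predictions.* For $A\subseteq[t]$ with $|A|\ge s$, give the learner the sources $G\subseteq A$, each labeled by $c_G$. Let $f_A\in[-1,1]^N$ be its mean prediction on $[N]$, averaged over its samples and internal randomness. If the learner is undefined on inconsistent data, extend it arbitrarily. The vector $f_A$ is a function of $(z_i)_{i\in A}$ alone.

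On $\mathcal E$, every $h_{y^i}$ gives a hard instance that generates exactly this data, and the learner's error there is $\operatorname{err}(f_A,y^i)$. Off $\mathcal E$, all inner products lie in $[-1,1]$. Consequently,
$$\mathbb E\langle f_A,y^i\rangle\ge1-2(\bar R+\zeta)\qquad(i\in[t]),\tag{13}$$
$$\mathbb E\langle f_{A\setminus\{i\}}-f_A,y^i\rangle\le2(\nu+\zeta)\qquad(i\in A,\ |A|>s).\tag{14}$$

*Accuracy forces correlation.* Let $F_x(u)$ be the expectation of $f_{A,x}$ when the signs in coordinate $x$ have mean $u$ and all other coordinates are drawn as above. This is a polynomial in $u$. It does not depend on whether $x$ is active, since $f_A$ depends only on the signs. Differentiating the probabilities $\prod_{i\in A}(1+uz_{i,x})/2$ gives
$$\mathbb E\Big[f_{A,x}\sum_{i\in A}(z_{i,x}-u)\ \Big|\ \theta_x=u\Big]=(1-u^2)F_x'(u).$$
Put $\chi_A=\frac1N\sum_x\frac12(F_x(\theta_0)-F_x(-\theta_0))$. Integrating against the active density yields
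$$\sum_{i\in A}\mathbb E\langle f_A,\bar y-y^i\rangle=\frac{\alpha\chi_A}\ell.\tag{15}$$
The inactive coordinates contribute exactly $(1-\alpha)\chi_A$ to $\mathbb E\langle f_A,y^1\rangle$, and the active ones contribute at most $\alpha$. Thus (13) implies $\chi_A\ge\chi$.

*Telescoping.* If $i\notin A$, then $f_A$ and $y^i$ are independent given $\theta$ and the active set. Hence
$$\mathbb E\langle f_A,y^i\rangle=\mathbb E\langle f_A,\bar y\rangle\qquad(i\notin A).\tag{16}$$
Let $u_j$ be the average of $\mathbb E\langle f_A,\bar y\rangle$ over sets $A$ of size $j$. Average (14) over such sets and over $i\in A$. By (15) and (16),
$$2(\nu+\zeta)\ge u_{j-1}-u_j+\frac{\alpha\chi}{\ell j}\qquad(s<j\le t).$$
Sum over $j$. We have $u_t\le1$, while (13) and (16) give $u_s\ge1-2(\bar R+\zeta)$. Since $\sum_{j=s+1}^t1/j\ge\ln\frac{t+1}{s+1}$ and $t-s+1\le t$, inequality (12) follows. ∎

### C.5 Proof of Theorem 3.2 and Theorem 3.4(b)

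*Theorem 3.2(a).* Fix $\xi\in(0,1)$ with $\gamma<1/(2(1+\xi)^2)$. In Lemma C.1, take $s=1$, $t=k$ and
$$\alpha=\frac1{\ln k},\qquad\theta_0=1-2\xi\alpha,\qquad\delta=(1+\xi)^2\alpha,\qquad N=\Big\lceil\frac{9\ln^2k}{\xi^2}\Big\rceil.$$
Then $p=\xi\alpha$, $\zeta\le k^{-2}$ and $2\ell\le\ln\ln k+\ln(1/\xi)$.

If $\bar R\le1/\ln\ln k$, the parenthesis in (12) is $1-o(1)$. Since $\nu\le k^{-2}$, we then get $\bar R+2/k\ge(1-o(1))/\ln\ln k$. So in all cases
$$\bar R\ge\frac{1-o(1)}{\ln\ln k}=\frac{1-o(1)}{(1+\xi)^2}\,\varphi(k)\,\delta.\tag{17}$$
The claim follows with $\Delta=2\delta$.

*Theorem 3.2(b).* Take $s=1$, $t=k$, $\xi=1$, $\alpha=\Delta/8$, $\theta_0=1-2\alpha$ and $\delta=\Delta/2$. Choose $N$ so that $\zeta\le k^{-2}$. With $\nu=0$, the left side of (12) is at most $2$. The parenthesis is therefore at most $O_\Delta(1/\ln k)$. Hence
$$\bar R\ge\frac{1-\alpha}2-O_\Delta(1/\ln k),$$
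which exceeds $1/2-\Delta$ for large $k$.

*Theorem 3.4(b).* Take $\xi=1$, $\alpha=\Delta/8=1/(64C)$, $\delta=\Delta/2$ and $\theta_0=\alpha/8$. Let $s$ be the least odd integer that is at least $2\theta_0^{-2}\ln(1/\alpha)$, and let $t=2s+1$. Hoeffding's inequality gives $p\le\alpha$, so Lemma C.1 applies. Choose $N$ so that $t\zeta\le0.01$.

By assumption $\bar R\le2C\Delta=1/4$, so the parenthesis in (12) is at least $0.4$. Also $\ell\le1.01\,\theta_0$, so $\alpha/(2\ell)\ge3.9$. The right side of (12) is thus at least $3.9\cdot0.4\cdot\ln2>1$. It follows that
$$\nu\ge\frac1{2(s+1)}.$$
Since $s=O(C^2\ln C)$, $\Delta=1/(8C)$ and $k\le2^{2s+1}$, the theorem follows. ∎

### C.6 Proof of Theorem 3.5

Since $n=0$, the mean prediction at a point $x$ depends only on the labeled source distributions that the learner receives. For sources $P$ and $P'$, denote the three mean predictions by $F_1(P,x)$, $F_2(P',x)$ and $F_{12}(P,P',x)$.

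Suppose that each label at $x$ is realized by some halfplane consistent with $P$ and $P'$. Take the target to be the point mass at $x$. Monotonicity under the two labelings gives opposite inequalities, so
$$F_1(P,x)=F_{12}(P,P',x)=F_2(P',x).\tag{18}$$

Let $x,o,o'$ be distinct points on the unit circle. Write $(o,a)$ for the point mass at $o$ with label $a$, and put $q(x)=F_1((o',+1),x)$. Three points on a circle are shattered by halfplanes. So (18) gives $F_2((o,a),x)=q(x)$ for both values of $a$.

A line separates $x$ from any finite set of other points on the circle. If $P$ is supported on such a set and has constant label $a$, then (18) gives
$$F_1(P,x)=F_2((o,a),x)=q(x).$$

Now let all domains be uniform on $N>m$ points of the circle, with constant label $a$. The first source sample misses a given test point $x$ with probability at least $1-m/N$. Conditionally on this event, it is an i.i.d. sample from the other points, so the error at $x$ is $(1-aq(x))/2$. Averaging over $x$ and $a$ shows that one value of $a$ gives $R(\{1\})\ge(1-m/N)/2$. Let $N\to\infty$. ∎

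### C.7 Proof of Corollary 3.1

For (a), let $\hat h_i$ minimize the empirical risk $\hat\varepsilon_i$ on sample $i$, and let $c_i$ be its restriction to $U$. Let $\hat\Delta_i$ be half the empirical $\mathcal H\Delta\mathcal H$-divergence between sample $i$ and $U$. Run the voting version with
$$r_i=\hat\varepsilon_i(\hat h_i)+\hat\Delta_i+\bar\lambda+2\eta.$$
Choose $h_i^*$ with $\varepsilon_i(h_i^*)+\varepsilon_T(h_i^*)\le\bar\lambda$. For the true labels $y$ of $U$, the triangle inequality gives
$$\operatorname{err}(c_i,y)\le\hat\varepsilon_i(\hat h_i)+\hat\Delta_i+\hat\varepsilon_i(h_i^*)+\operatorname{err}(h_i^*|_U,y).$$
By Hoeffding's inequality and a union bound, all the radii are valid with probability at least $1-\zeta$. By Lemma B.1, $\mathbb Er_i\le\omega_i+2\bar\lambda+2\eta$. Apply Lemma 4.1 on the event of validity, bound the error by $1$ elsewhere, and use (3).

For (b), let every marginal be uniform on the standard basis of $\mathbb R^N$, which linear classifiers shatter. Call an instance hard if its target is labeled by some $y$ and each source by some $c$ with $\operatorname{err}(c,y)\le\delta$. Such instances are admissible with $\bar\lambda=\delta$.

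The proof of Lemma C.1 applies unchanged. It uses only that the target is uniform on $N$ points and that the labeled distribution of source $G$ is determined by $c_G$. The claim is then (17), with $\xi$ chosen so that $\gamma<(1+\xi)^{-2}$. ∎
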